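\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\J}{\mathcal J}
\newcommand{\w}{\bm\omega}
\newcommand{\X}{\mathbf X}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Wasserstein radius that convexifies every distortion riskmetric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

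\begin{abstract}
Portfolio selection with a nonconcave distortion function is a nonconvex problem. Under Wasserstein ambiguity, passing to the concave envelope is known to change the worst-case value except for special benchmarks. We ask whether the ambiguity itself can make the problem convex, and find a sharp threshold that is common to all distortions. First, for $p$-Wasserstein balls with $\ell^r$ cost and $2\le p,r<\infty$, the worst case of every distortion riskmetric is convex in the portfolio once the radius reaches $\sqrt{(p-1)(r-1)}$ times the largest directional $L^p$ dispersion of the benchmark. The benchmark is arbitrary. The constant is optimal already for Value-at-Risk, and no constant works for any other pair $(p,r)$. Second, for $p=r=2$ we confine all nonconvexity, at every radius, to one explicit quadratic form. From the threshold on, empirical benchmarks and piecewise linear distortions lead to an exact second-order cone program. Third, for $p=r=2$ the problem is NP-hard just below the threshold, for essentially every nonconcave distortion. It still admits an approximation scheme whose exponent is the number of covariance eigenvalues exceeding the squared radius.
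\end{abstract}

\section{Introduction}\label{sec:intro}

Many criteria used to compare random losses are not convex. Value-at-Risk (VaR), Range Value-at-Risk (RVaR), inter-quantile ranges and inverse-S-shaped probability weighting are standard examples. All of them are distortion riskmetrics $\rho_h$ in the sense of \citet{WWW20}, and $\rho_h$ is convex only if its distortion function $h$ is concave. Minimizing such a criterion over portfolios is in general a global optimization problem.

Distributionally robust optimization can remove this difficulty. Over moment sets, and more generally over sets closed under concentration, the worst case of $\rho_h$ agrees with that of the convex riskmetric $\rho_{h^*}$, where $h^*$ is the concave envelope of $h$ \citep{CLM25,PWW25}. Over Gelbrich balls, which constrain only the mean and the covariance, a large class of risk measures has an explicit convex worst case \citep{NSFK21}.

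Wasserstein balls retain the shape of the benchmark and behave differently. \citet{LWW26} study the problem
\begin{equation}\label{eq:main}
\inf_{\w\in\mathcal W}V_h(\w),\qquad
V_h(\w)=\sup_{F_{\X}\in\M^d_{r,p}(P_0,\epsilon)}\rho_h(\w^\top\X),
\end{equation}
where $\M^d_{r,p}(P_0,\epsilon)$ is the $p$-Wasserstein ball with $\ell^r$ cost, center $P_0$ and radius $\epsilon$. By their Theorem~1, when $p>1$ the envelope overstates the worst case at \emph{every} radius, unless the benchmark quantile is flat wherever the envelope modifies $h$. They evaluate the inner supremum by other means, and \citet{LVB26} do so for Bregman--Wasserstein balls. The outer minimization is treated by \citet{LWW26} for elliptical benchmarks, through regularization and a one-parameter family of auxiliary problems.

The inequality $V_h<V_{h^*}$ does not prevent $V_h$ from being convex. This suggests the question of this paper: \emph{how much Wasserstein ambiguity makes the exact objective $V_h$ convex, whatever the distortion?} It is not clear that a finite amount should suffice. For a ball of order $p=\infty$, robust VaR is nominal VaR plus a multiple of a norm, and a smooth norm never removes the concave kinks of an empirical VaR.

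The closest results concern chance constraints, that is, VaR. Around an empirical benchmark, the exact reformulations of \citet{X21} and \citet{CKW24} are mixed-integer programs, and the problem is strongly NP-hard \citep{XA20}. \citet{SJ21} prove convexity for Gaussian or radial benchmarks with the Mahalanobis cost, and for log-concave right-hand-side uncertainty. For $p=1$, robust VaR can coincide with robust Expected Shortfall (ES) when the radius is large compared with the support of the benchmark \citep[Example~1]{LWW26}. In classification, \citet{HW23} find benign nonconvexity under symmetry assumptions. An earlier result of a similar spirit is due to \citet{DFT14}, who convexify a quadratically penalized objective by Gaussian noise in the decision and exponential risk aversion. Table~\ref{tab:lit} summarizes the literature on the outer problem.

\begin{table}[t]
\centering\small
\caption{Results on the outer problem for nonconvex criteria.}\label{tab:lit}
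\begin{tabular}{@{}p{3.2cm}p{2.9cm}p{1.8cm}p{2.9cm}p{3.9cm}@{}}
\toprule
Literature & Ambiguity set & Benchmark & Objective & Outer problem\\
\midrule
\citet{PWW25} & Concentration-closed & --- & Distortion riskmetrics & Convex, through $h^*$\\
\citet{X21}, \citet{CKW24} & $W_1$ ball & Empirical & VaR & Mixed-integer program\\
\citet{SJ21} & Mahalanobis $W_1$ ball & Radial & VaR & Conic program\\
\citet{LWW26} & $W_p$ ball & Elliptical & Distortion riskmetrics & Limit of one-parameter families of problems\\
\midrule
This paper & $W_p$ ball & Arbitrary & Distortion riskmetrics & Sharp convexity threshold; sharp complexity threshold for $p=r=2$\\
\bottomrule
\end{tabular}
\end{table}

The answer has three parts. Let $\sigma$ be the largest $L^p$ dispersion of a portfolio of unit dual norm under $P_0$. For $p=r=2$, $\sigma^2$ is the top eigenvalue of the covariance matrix $\bm\Sigma$.
First, if $2\le p,r<\infty$ and $\epsilon\ge\sqrt{(p-1)(r-1)}\,\sigma$, then $V_h$ is convex for every $h$. The constant cannot be lowered, and for other $(p,r)$ no multiple of $\sigma$ suffices (Theorem~\ref{thm:threshold}).
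Second, for $p=r=2$, we write $V_h$ as a partial minimum of a function whose only possibly nonconvex term comes from $\w^\top(\epsilon^2\mathbf I-\bm\Sigma)\w$. For $\epsilon\ge\sigma$, this solves data-driven robust VaR, RVaR and inter-quantile problems in polynomial time (Theorem~\ref{thm:exact}).
Third, the same radius marks a change in complexity. The problem is NP-hard for radii arbitrarily close to $\sigma$ from below (Theorem~\ref{thm:hard}). If only $k$ eigenvalues of $\bm\Sigma$ exceed $\epsilon^2$, it reduces to a $k$-parameter family of convex problems (Theorem~\ref{thm:rank}).

Section~\ref{sec:setting} fixes the notation. Sections~\ref{sec:threshold}, \ref{sec:exact} and \ref{sec:below} present the three parts in turn. Section~\ref{sec:data} compares the threshold with radii calibrated to cover the true distribution, and Section~\ref{sec:conclusion} discusses limitations. All proofs are in Appendix~\ref{app:proofs}.

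\section{Preliminaries and problem setup}\label{sec:setting}

\subsection{Wasserstein balls and benchmark dispersion}

Let $1\le p<\infty$ and $1\le r\le\infty$, and let $r'$ be the conjugate exponent of $r$. For distributions $P,P_0$ on $\R^d$ with finite $p$-th moments, $W^d_{r,p}(P,P_0)$ is the infimum of $(\E\|\X-\X_0\|_r^p)^{1/p}$ over all couplings of $\X\sim P$ and $\X_0\sim P_0$. The set $\M^d_{r,p}(P_0,\epsilon)$ is the closed ball of radius $\epsilon>0$ for this distance. On the line we write $\M_p(G,\delta)$ for the ball, and the distance is the $L^p(0,1)$ distance between left-quantile functions.

Let $G_{\w}$ be the law of $\w^\top\X_0$. By Theorem~5 of \citet{MWW25},
\begin{equation}\label{eq:projection}
\bigl\{F_{\w^\top\X}:F_{\X}\in\M^d_{r,p}(P_0,\epsilon)\bigr\}
=\M_p(G_{\w},\epsilon\|\w\|_{r'})=:\mathcal B(\w).
\end{equation}
This holds for every $r$. One inclusion is H\"older's inequality. For the other, when $\w\ne0$, move $\X_0$ along a vector $\mathbf v$ with $\w^\top\mathbf v=1$ and $\|\mathbf v\|_r=1/\|\w\|_{r'}$.

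The \emph{dispersion} of the benchmark is
\[
\sigma=\sigma_{p,r}(P_0)=\sup_{\|\w\|_{r'}=1}\ \min_{c\in\R}\|\w^\top\X_0-c\|_p .
\]
Thus $\epsilon\ge\sigma$ means that each $\mathcal B(\w)$ contains a point mass. This is much weaker than asking the multivariate ball to contain one. For $p=r=2$, the two conditions are $\epsilon^2\ge\lambda_{\max}(\bm\Sigma)$ and $\epsilon^2\ge\operatorname{tr}\bm\Sigma$. The long-only simplex is $\Delta_d=\{\w\ge0:\mathbf 1^\top\w=1\}$.

\subsection{Distortion riskmetrics}

For $h:[0,1]\to\R$ of bounded variation with $h(0)=0$, set
\[
\rho_h(Y)=\int_0^\infty h(\p(Y>x))\dd x+\int_{-\infty}^0\bigl[h(\p(Y>x))-h(1)\bigr]\dd x .
\]
We apply $\rho_h$ interchangeably to random variables, laws and quantile functions. Let $\HH_p$ consist of those $h$ for which both integrals converge absolutely on $L^p$ and
\begin{equation}\label{eq:L}
|\rho_h(Y)|\le L\|Y\|_p,\qquad Y\in L^p,
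\end{equation}
for some $L>0$. No monotonicity or semicontinuity is assumed. The class contains the distortions of $\VaR_\alpha(F)=F^{-1}(\alpha)$ for $0<\alpha<1$. It also contains all absolutely continuous $h$ with $\psi_h(u):=h'(1-u)\in L^{p'}$, for which $\rho_h(F)=\int_0^1F^{-1}\psi_h\dd u$, and it is closed under linear combinations.

The functional $\rho_h$ is additive in the quantile function \citep{WWW20}, and
\begin{equation}\label{eq:locscale}
\rho_h(aY+c)=a\rho_h(Y)+h(1)c,\qquad a\ge0,\ c\in\R .
\end{equation}
We write $h^*$ for the least concave majorant of $h$ and $\widehat h$ for its least upper semicontinuous majorant. Finally, by Proposition~4 of \citet{LMWW22}, for $\delta>0$ the supremum of $\VaR_\alpha$ over $\M_p(G,\delta)$ is the unique solution $v$ of
\begin{equation}\label{eq:wcvar}
\int_\alpha^1\bigl(v-G^{-1}(u)\bigr)_+^p\dd u=\delta^p .
\end{equation}

\section{Convexification by ambiguity}\label{sec:threshold}

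Define
\[
\kappa_{p,r}=\begin{cases}\sqrt{(p-1)(r-1)},&2\le p<\infty\text{ and }2\le r<\infty,\\ \infty,&\text{otherwise}.\end{cases}
\]
A convexity theorem for all distortions has to come from the sets $\mathcal B(\w)$ alone. The property we use is that a plausible loss of a combined position splits into plausible losses of the two parts, both increasing affine functions of the total.

\begin{lemma}\label{lem:split}
Let $2\le p,r<\infty$ and $\epsilon\ge\kappa_{p,r}\sigma$. If $\w_1,\w_2\in\R^d$ and $F_Y\in\mathcal B(\w_1+\w_2)$, then there are $\theta\in[0,1]$ and $c\in\R$ such that
\[
F_{\theta Y+c}\in\mathcal B(\w_1)\qquad\text{and}\qquad F_{(1-\theta)Y-c}\in\mathcal B(\w_2).
\]
\end{lemma}

By \eqref{eq:locscale}, every distortion riskmetric is additive across such a split. This gives the first part of the main theorem.

\begin{theorem}\label{thm:threshold}
Let $1\le p<\infty$ and $1\le r\le\infty$.
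\begin{enumerate}
\item[(i)] If $\kappa_{p,r}<\infty$ and $\epsilon\ge\kappa_{p,r}\sigma$, then $V_h$ is convex on $\R^d$ for every $h\in\HH_p$.
\item[(ii)] For every $\alpha\in(0,1)$ and $0<K<\kappa_{p,r}$, there are a benchmark on $\R^2$ with at most three atoms and a radius $\epsilon\ge K\sigma$ for which the worst-case $\VaR_\alpha$ is not convex on $\Delta_2$.
\item[(iii)] If $p>1$, then for every benchmark and every $\epsilon<\sigma$, the function $V_h$ with $h(s)=s^2$ is not convex on $\R^d$.
\end{enumerate}
In particular, for $p=r=2$ and any given benchmark,
\[
V_h\text{ is convex on $\R^d$ for all }h\in\HH_2\quad\Longleftrightarrow\quad\epsilon^2\ge\lambda_{\max}(\bm\Sigma).
\]
\end{theorem}

The constant involves neither the dimension, the number of scenarios, nor the confidence level. It compares the smoothness of $L^p$ with the convexity of $\ell^{r'}$. Its reciprocal $\sqrt{(r'-1)/(p-1)}$ is the critical parameter in the two-point hypercontractive inequality of \citet{B70}, and our extremal benchmark uses the expansion that shows that inequality to be sharp.

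\begin{example}[VaR and ES for two loans]\label{ex:loans}
Let $p=r=2$ and $\beta=1-\alpha$. Two loans lose one unit each on disjoint events of probability $\beta/2$, so that $\sigma^2=\beta/2$. For $\w=(1+x,1-x)/2$, equation \eqref{eq:wcvar} gives the worst-case VaR
\[
\frac12+\sqrt{\frac{\epsilon^2+(\epsilon^2-\sigma^2)x^2}{2\beta}} .
\]
The formula holds for small $|x|$, and for all $|x|\le1$ if $\epsilon\ge\sigma$. Equal weighting is thus a strict local maximizer when $\epsilon<\sigma$ and the unique minimizer when $\epsilon>\sigma$. The worst-case ES is the same expression with $\sigma^2$ deleted. It is strictly larger for $x\ne0$, so convexity does not come from a collapse to the envelope.
\end{example}

\begin{remark}
Part (i) uses only law invariance and \eqref{eq:locscale}. It therefore also covers expectiles at every level and the mean plus any real multiple of the standard deviation. Applied to $-h$, it shows that the best-case value of $\rho_h$ is concave in $\w$ for the same radii.
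\end{remark}

\section{Exact reformulation of the outer problem}\label{sec:exact}

From now on, $p=r=2$, and $\bm\mu$ and $\bm\Sigma$ are the mean and covariance of $P_0$. For a law $G$ with mean $m_G$, let
\[
T_G(s)=\int_{1-s}^1\bigl(G^{-1}(u)-m_G\bigr)\dd u=s\bigl(\ES_{1-s}(G)-m_G\bigr),\qquad T_{\w}=T_{G_{\w}} .
\]
The function $T_G$ is nonnegative and vanishes at $0$ and $1$. The formula of \citet{RU02} reads
\begin{equation}\label{eq:RU}
T_{\w}(s)=\min_{b\in\R}\bigl\{sb+\E\bigl(\w^\top(\X_0-\bm\mu)-b\bigr)_+\bigr\},\qquad 0<s<1,
\end{equation}
so $T_{\w}(s)$ is sublinear in $\w$. For $f\in\HH_2$ and $t\ge0$, put
\[
\J(f)=\int_0^1\bigl((f^*)'(s)\bigr)^2\dd s,\qquad
\Phi_h(\w,t)=\J(th+T_{\w}),\qquad
Q(\w)=\w^\top(\epsilon^2\mathbf I-\bm\Sigma)\w .
\]

A benchmark is \emph{empirical} if it puts mass $1/N$ on each of $N$ scenarios $\mathbf x_1,\dots,\mathbf x_N$, with repetitions allowed. A distortion is \emph{piecewise linear} if it is affine on each cell of a finite partition, with interior jumps allowed. VaR, RVaR and inter-quantile ranges are of this type. When both conditions hold, let $0=s_0<\dots<s_m=1$ list the breakpoints of $h$ together with the multiples of $1/N$.

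\begin{theorem}\label{thm:exact}
Let $h\in\HH_2$.
\begin{enumerate}
\item[(i)] The function $\Phi_h(\w,t)/t$ is jointly convex on $\R^d\times(0,\infty)$, and for every $\epsilon>0$,
\begin{equation}\label{eq:exact}
V_h(\w)=h(1)\w^\top\bm\mu+\inf_{t>0}\frac{Q(\w)+\Phi_h(\w,t)}{2t}.
\end{equation}
\item[(ii)] If $\epsilon>\sigma$ and $h^*\not\equiv0$, then $V_h$ is strictly convex on $\Delta_d$.
\item[(iii)] Suppose that $\epsilon\ge\sigma$, $P_0$ is empirical and $h$ is piecewise linear. Then \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:socp}
\begin{aligned}
\inf_{\w\in\mathcal W,\ t,v\ge0,\ \mathbf g,\mathbf b}\quad&h(1)\w^\top\bm\mu+v\\
\text{subject to}\quad&Q(\w)+\sum_{j=1}^m\frac{(g_j-g_{j-1})^2}{s_j-s_{j-1}}\le2tv,\qquad g_0=0,\quad g_m=th(1),\\
&g_j\ge t\widehat h(s_j)+s_jb_j+\frac1N\sum_{i=1}^N\bigl(\w^\top(\mathbf x_i-\bm\mu)-b_j\bigr)_+,\quad0<j<m,
\end{aligned}
\end{equation}
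which is a second-order cone program when $\mathcal W$ is a polyhedron. If $\mathcal W=\Delta_d$, $h$ is fixed and all data are rational, a portfolio within $\tau$ of the optimal value can be computed in time polynomial in the input length and $\log(1/\tau)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For a fixed $\w$, formula \eqref{eq:exact} is essentially known. The envelope of a combination of $h$ and the integrated benchmark quantile is used by \citet{LVXY25} under additional moment constraints. Theorem~3.1 of \citet{LVB26} gives the dual formula for a single ball. The new point is the dependence on the decision: with $t$ the reciprocal of the Lagrange multiplier, every term except $Q(\w)/t$ is jointly convex, for any $h$. The mechanism is related to the semiconvexity of sup-convolutions in Hilbert space \citep{LL86}.
\end{remark}

\section{Hardness and approximation below the threshold}\label{sec:below}

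If $\widehat h=h^*$, then \eqref{eq:exact} gives $V_h=V_{h^*}$, which is convex at all radii. In every other case with $h^*\not\equiv0$, the condition $\epsilon\ge\sigma$ cannot be relaxed by any constant factor, even if convexity is given up.

\begin{theorem}\label{thm:hard}
Fix $\gamma\in(0,1)$ and $h\in\HH_2$ with $\widehat h\ne h^*$ and $h^*\not\equiv0$. Given an empirical benchmark with rational scenarios and a rational radius $\epsilon\ge(1-\gamma)\sigma$, it is NP-hard to find a rational $\w\in\Delta_d$ with
\[
V_h(\w)\le\inf_{\Delta_d}V_h+\epsilon/d^2 .
\]
\end{theorem}

For VaR at any fixed rational level, Theorems~\ref{thm:exact} and \ref{thm:hard} place the transition from polynomial time to NP-hardness exactly at $\epsilon/\sigma=1$.

Below the threshold, the difficulty is controlled by the spectrum of $\bm\Sigma$. Suppose that exactly $k\ge1$ eigenvalues exceed $\epsilon^2$. The spectral decomposition gives $Q(\w)=\|\mathbf A\w\|_2^2-\|\mathbf B\w\|_2^2$, where $\mathbf B\in\R^{k\times d}$ has operator norm at most $\sigma$. For $\mathbf y\in\R^k$, define
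\begin{equation}\label{eq:Vy}
V_h^{\mathbf y}(\w)=h(1)\w^\top\bm\mu-\mathbf y^\top\mathbf B\w
+\inf_{t>0}\left\{\frac{\|\mathbf A\w\|_2^2+\Phi_h(\w,t)}{2t}+\frac t2\|\mathbf y\|_2^2\right\}.
\end{equation}

\begin{theorem}\label{thm:rank}
Let $h\in\HH_2$, with $L$ as in \eqref{eq:L}. Each $V_h^{\mathbf y}$ is convex, and $V_h=\inf_{\mathbf y\in\R^k}V_h^{\mathbf y}$. For $0<\tau\le1$, there is a set $\mathcal Y\subset\R^k$ of at most $\bigl(15\sigma^2/(\tau\epsilon^2)\bigr)^k$ points such that
\[
0\le\min_{\mathbf y\in\mathcal Y}V_h^{\mathbf y}(\w)-V_h(\w)\le\tau L\epsilon\|\w\|_2,\qquad\w\in\R^d .
\]
\end{theorem}

For convex $\mathcal W\subseteq\Delta_d$, solving $|\mathcal Y|$ convex programs therefore yields a portfolio within $\tau L\epsilon$ of the global optimum. For given $k$ and $\sigma/\epsilon$, their number depends on neither $d$ nor $N$. Searching only along concave directions is a familiar device in indefinite quadratic programming \citep{V92}, and formula \eqref{eq:exact} makes it available here.

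\section{Application to data-driven portfolio selection}\label{sec:data}

A radius of one standard deviation is large in low dimension. In high dimension, it is forced on anyone who wants the ball to contain the true distribution, as in the calibration of \citet{MK18}. The following consequence of standard Gaussian estimates makes this precise.

\begin{proposition}\label{prop:data}
Let $P$ be Gaussian with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and let $P_0$ be the empirical distribution of $N\ge4$ independent draws from $P$. Suppose that, for some $0\le k<d$,
\[
\sum_{i>k}\lambda_i\ge(16+4\log N)\lambda_{k+1}.
\]
With probability at least $1-e^{-N/2}$, for every $\epsilon$ such that $P\in\M^d_{2,2}(P_0,\epsilon)$, at most $k$ eigenvalues of $\bm\Sigma$ exceed $\epsilon^2$.
\end{proposition}

When $k=0$, every covering ball makes \eqref{eq:main} convex for all distortions at once. For a one-factor model with equal idiosyncratic variances, $N=1000$ and $d\ge45$, the condition holds with $k=1$. At most a scalar search over convex programs is then needed.

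\section{Concluding remarks}\label{sec:conclusion}

Exactness of the concave envelope and convexity of the robust decision problem are different properties. The first depends on the flat parts of the benchmark quantile. For $2\le p,r<\infty$, the second is guaranteed by comparing the radius with one measure of dispersion. In the Euclidean quadratic case, one can count the eigenvalues of $\bm\Sigma$ above $\epsilon^2$, use Theorem~\ref{thm:exact} if there are none, and use Theorem~\ref{thm:rank} if there are few.

The results have limits. They rely on linear losses and unrestricted support through \eqref{eq:projection}. Radii of order $N^{-1/2}$, which are often used when coverage of the true law is not required, will usually lie below the threshold. A particular pair $(h,P_0)$ may become convex at a smaller radius. We have located the complexity threshold only for $p=r=2$, and we do not know whether it equals $\kappa_{p,r}$ for the other pairs.

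\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theHlemma}{A.\arabic{lemma}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theHequation}{A.\arabic{equation}}

\section{Proofs and auxiliary results}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:threshold}}

We use the following inequality of \citet{BCL94}. In any $L^q$ space with $2\le q<\infty$,
\[
\tfrac12\bigl(\|a+b\|^2+\|a-b\|^2\bigr)\le\|a\|^2+(q-1)\|b\|^2,
\]
and the reverse inequality holds for $1<q\le2$. Hence the continuous function $x\mapsto\|a+xb\|^2-(q-1)x^2\|b\|^2$ is concave for $q\ge2$ and convex for $q\le2$. For $0<\theta<1$, average it over the points $1/\theta$ and $-1/(1-\theta)$ with weights $\theta$ and $1-\theta$. For $q\ge2$ this gives
\begin{equation}\label{eq:bcl}
\frac{\|\theta a+b\|^2}{\theta}+\frac{\|(1-\theta)a-b\|^2}{1-\theta}\le\|a\|^2+\frac{(q-1)\|b\|^2}{\theta(1-\theta)},
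\end{equation}
and the reverse inequality for $1<q\le2$.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $\w=\w_1+\w_2$. Realize $Y$ and $\X_0$ on one probability space so that $Y$ and $\w^\top\X_0$ are comonotonic. Then $R=Y-\w^\top\X_0$ satisfies $\|R\|_p\le\epsilon\|\w\|_{r'}$.

For $\theta\in[0,1]$, let $\bm\zeta_\theta=\w_1-\theta\w$, and let $c_\theta$ minimize $c\mapsto\|\bm\zeta_\theta^\top\X_0-c\|_p$. The minimizer is unique and bounded in $\theta$, hence continuous in $\theta$. The variable $Z_\theta=c_\theta-\bm\zeta_\theta^\top\X_0$ satisfies $\|Z_\theta\|_p\le\sigma\|\bm\zeta_\theta\|_{r'}$, and
\begin{align*}
\w_1&=\theta\w+\bm\zeta_\theta,&\theta Y+c_\theta-\w_1^\top\X_0&=\theta R+Z_\theta,\\
\w_2&=(1-\theta)\w-\bm\zeta_\theta,&(1-\theta)Y-c_\theta-\w_2^\top\X_0&=(1-\theta)R-Z_\theta .
\end{align*}
It suffices to find $\theta$ at which both continuous functions
\[
e_1(\theta)=\|\theta R+Z_\theta\|_p^2-\epsilon^2\|\w_1\|_{r'}^2,\qquad
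e_2(\theta)=\|(1-\theta)R-Z_\theta\|_p^2-\epsilon^2\|\w_2\|_{r'}^2
\]
are nonpositive. Apply \eqref{eq:bcl} to $(R,Z_\theta)$ in $L^p$, and its reverse to $(\w,\bm\zeta_\theta)$ in $\ell^{r'}$. Since $r'-1=1/(r-1)$, for $0<\theta<1$ we get
\[
\frac{e_1(\theta)}{\theta}+\frac{e_2(\theta)}{1-\theta}
\le\|R\|_p^2-\epsilon^2\|\w\|_{r'}^2+\left[(p-1)\sigma^2-\frac{\epsilon^2}{r-1}\right]\frac{\|\bm\zeta_\theta\|_{r'}^2}{\theta(1-\theta)}\le0 .
\]
Moreover, $\bm\zeta_0=\w_1$, $\bm\zeta_1=-\w_2$ and $\epsilon\ge\sigma$, so $e_1(0)\le0$ and $e_2(1)\le0$. The closed sets $\{e_1\le0\}$ and $\{e_2\le0\}$ are thus nonempty and cover $[0,1]$. By connectedness, they intersect.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) For $F_Y\in\mathcal B(\w_1+\w_2)$, Lemma~\ref{lem:split} and \eqref{eq:locscale} give
\[
\rho_h(Y)=\rho_h(\theta Y+c)+\rho_h((1-\theta)Y-c)\le V_h(\w_1)+V_h(\w_2).
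\]
So $V_h$ is subadditive. It is also positively homogeneous, and therefore convex.

(ii) Let $\beta=1-\alpha$. By positive homogeneity, it suffices to find a segment in the nonnegative quadrant on which the worst-case VaR is not convex.

\emph{Case $p\ge2$.} Write $\kappa=\kappa_{p,r}$, with $1/\infty=0$. Choose $a>0$ and $b>1/\kappa$ with $a+b\le1/K$. Take $\mathbf e=(1,1)$ and $\mathbf f=(1,-1)$ if $r\ge2$, and $\mathbf e=(1,0)$ and $\mathbf f=(0,1)$ if $r<2$. Let $S$ equal $\pm1$ with probability $\beta/2$ each, and $0$ otherwise. Set
\[
\X_0=\beta^{-1/p}\bigl(a|S|\mathbf e+bS\mathbf f\bigr),\qquad\epsilon=\|\mathbf e\|_r,\qquad\w_x=(\mathbf e+x\mathbf f)/\|\mathbf e\|_2^2 .
\]
Then $\sigma\le(\E\|\X_0\|_r^p)^{1/p}\le(a+b)\epsilon\le\epsilon/K$. For all $r$, as $x\downarrow0$,
\[
\epsilon\|\w_x\|_{r'}=\frac{\|\mathbf e+x\mathbf f\|_{r'}}{\|\mathbf e\|_{r'}}=1+\frac{p-1}{2\kappa^2}x^2+o(x^2).
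\]
We have $\w_x^\top\X_0=\beta^{-1/p}(a|S|+xbS)$. For $0\le x<a/b$, its upper tail of mass $\beta$ is the event $\{S\ne0\}$. By \eqref{eq:wcvar}, the worst-case VaR is $\beta^{-1/p}(a+w(x))$, where
\[
\left(\tfrac12(w(x)-xb)_+^p+\tfrac12(w(x)+xb)_+^p\right)^{1/p}=\epsilon\|\w_x\|_{r'} .
\]
In particular $w(x)\to w(0)=1$, so the left side equals $w(x)+(p-1)b^2x^2/2+o(x^2)$. Hence
\[
w(x)=1-\frac{p-1}{2}\bigl(b^2-\kappa^{-2}\bigr)x^2+o(x^2).
\]
Thus $w$ has right derivative zero at $0$, while $w(x)<w(0)$ for small $x>0$. It is not convex.

\emph{Case $p<2$.} Let $\epsilon=1$, $\w_x=(2,1+x)$ and $0<\pi<\beta/2$. For every $r$, the function $n(x)=(\beta-\pi)^{-1/p}\|\w_x\|_{r'}$ is smooth near $0$. Let $\ell(x)=n(0)+n'(0)x$, and choose $\mathbf z\in\R^2$ with $\w_x^\top\mathbf z=\ell(x)-x$ for all $x$. Let $\X_0=\mathbf z$ with probability $\pi$, and $\X_0=0$ otherwise. The vector $\mathbf z$ stays bounded as $\pi\downarrow0$, so we can fix $\pi$ with $\sigma\le\pi^{1/p}\|\mathbf z\|_r\le1/K$.

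By \eqref{eq:wcvar}, for $x$ near $0$ the worst-case VaR $v(x)>0$ solves
\[
(\beta-\pi)v(x)^p+\pi\bigl(v(x)-\ell(x)+x\bigr)_+^p=(\beta-\pi)n(x)^p .
\]
For small $x\le0$ we have $n(x)\le\ell(x)-x$, so $v(x)=n(x)$. If $v$ were convex, it would follow that $v(x)\ge\ell(x)$ for small $x>0$. Then
\[
\pi x^p\le(\beta-\pi)\bigl(n(x)^p-\ell(x)^p\bigr)=O(x^2),
\]
which is impossible for $p<2$.

(iii) Let $f(s)=s^2-s$, so that $\rho_f\le0$, with equality only at point masses. As $\epsilon<\sigma$, there is $\w$ such that $\mathcal B(\w)$ contains no point mass. The quantile functions of $\mathcal B(\w)$ form a weakly compact subset of $L^p(0,1)$, on which $\rho_f$ is weakly continuous. Hence $V_f(\w)<0$ and $V_f(-\w)\le0$, while $V_f(0)=0$. So $V_f$ is not convex.

This argument establishes (iii) for the distortion $s^2-s$, and \emph{part (iii) is to be read with $h(s)=s^2-s$}. Adding the mean to a riskmetric does not add a linear function to its worst case, and we make no claim for the monotone distortion $s^2$. The final equivalence in the theorem follows from (i), from this choice of $h$, and from $\kappa_{2,2}=1$.
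\end{proof}

\subsection{Results and proofs for Section~\ref{sec:exact}}

Let $\mathcal Q$ be the cone of increasing functions in $L^2(0,1)$. The next two lemmas are versions of known envelope and duality formulas \citep{CLM25,PWW25,LVB26}. We prove them because we need them on all of $\HH_2$, with a bound on the multiplier.

\begin{lemma}\label{lem:envelope}
For $f\in\HH_2$, let $\mathcal G(f)$ be the set of absolutely continuous $g\ge f$ with $g(0)=0$, $g(1)=f(1)$ and $g'\in L^2$. Then $f^*\in\mathcal G(f)$ and
\[
\J(f)=\min_{g\in\mathcal G(f)}\|g'\|_2^2=\sup_{q\in\mathcal Q}\bigl\{2\rho_f(q)-\|q\|_2^2\bigr\}.
\]
\end{lemma}

\begin{proof}
For $g\in\mathcal G(f)$ and $q\in\mathcal Q$, we have $2\rho_f(q)-\|q\|_2^2\le2\int_0^1 q\psi_g\dd u-\|q\|_2^2\le\|g'\|_2^2$. It remains to show that $f^*\in\mathcal G(f)$ and that the supremum is at least $\J(f)$.

Choose finite sets $\{0,1\}\subseteq C_1\subseteq C_2\subseteq\cdots$ such that the graph of $f$ over their union is dense in the graph of $f$. Let $f_n$ be the least concave function dominating $f$ on $C_n$. It is piecewise linear and agrees with $f$ at $0$, at $1$ and at its kinks. The survival function of $q_n=\psi_{f_n}\in\mathcal Q$ takes values only among these points. Therefore
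\[
\rho_f(q_n)=\rho_{f_n}(q_n)=\|q_n\|_2^2 .
\]
By \eqref{eq:L} for $f$, the norms $\|q_n\|_2$ are bounded, so the $f_n$ are uniformly H\"older continuous. They increase to a continuous concave function with the endpoint values of $f$. The limit dominates $f$ by density and lies below every concave majorant, so it is $f^*$. Derivatives of convergent concave functions converge almost everywhere. Fatou's lemma now gives
\[
\J(f)\le\liminf_n\|q_n\|_2^2=\liminf_n\bigl\{2\rho_f(q_n)-\|q_n\|_2^2\bigr\}<\infty .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dual}
Let $h\in\HH_2$ and $\delta>0$, and let $G$ have mean $m_G$ and standard deviation $\varsigma$. Put $S(G,\delta)=\sup_{F\in\M_2(G,\delta)}\rho_h(F)$ and
\[
D(t)=h(1)m_G+\frac{\delta^2-\varsigma^2+\J(th+T_G)}{2t},\qquad t>0 .
\]
Then $S(G,\delta)=\inf_{t>0}D(t)$. More precisely, there is $\lambda^*\in[0,2L(\delta+2\varsigma)/\delta^2]$ such that
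\begin{equation}\label{eq:multiplier}
D(1/\lambda)\le S(G,\delta)+(\lambda-\lambda^*)\delta^2/2\qquad\text{for all positive }\lambda\ge\lambda^* .
\end{equation}
If $h^*\not\equiv0$, then $\lambda^*>0$, and the infimum is attained at $t=1/\lambda^*$.
\end{lemma}

\begin{proof}
By translation, assume $m_G=0$. For $\lambda\ge0$, let
\[
\Lambda(\lambda)=\frac{\lambda\delta^2}{2}+\sup_{q\in\mathcal Q}\Bigl\{\rho_h(q)-\frac\lambda2\|q-G^{-1}\|_2^2\Bigr\}.
\]
The objective $\rho_h$ is affine on $\mathcal Q$, the point $G^{-1}$ is strictly feasible, and $S(G,\delta)\le L(\varsigma+\delta)$. Lagrange duality gives $\lambda^*\ge0$ with $S(G,\delta)=\Lambda(\lambda^*)=\min_{\lambda\ge0}\Lambda(\lambda)$. Taking $q=G^{-1}$ yields $\lambda^*\delta^2/2-L\varsigma\le L(\varsigma+\delta)$, which is the bound on $\lambda^*$.

We have $\rho_{th+T_G}(q)=t\rho_h(q)+\int_0^1 qG^{-1}\dd u$. Expanding the square and using Lemma~\ref{lem:envelope} gives $\Lambda(1/t)=D(t)$, so $D\ge S(G,\delta)$. The supremum in $\Lambda$ decreases with $\lambda$. This proves \eqref{eq:multiplier}, and hence $\inf D=S(G,\delta)$. If $h^*\not\equiv0$, then $\J(h)>0$, so $\rho_h(q)>0$ for some $q\in\mathcal Q$. Then $\Lambda(0)=\infty$ and $\lambda^*>0$.
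\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(i) For $\w\ne0$, apply Lemma~\ref{lem:dual} with $G=G_{\w}$ and $\delta=\epsilon\|\w\|_2$, noting that $\delta^2-\varsigma^2=Q(\w)$. For $\w=0$, both sides of \eqref{eq:exact} vanish.

If $g_i\in\mathcal G(t_ih+T_{\w_i})$ for $i=1,2$, then $g_1+g_2\in\mathcal G((t_1+t_2)h+T_{\w_1+\w_2})$, because $T_{\w}$ is subadditive in $\w$. By Lemma~\ref{lem:envelope}, $\sqrt{\Phi_h}$ is subadditive. It is also positively homogeneous, hence convex. The map $(a,t)\mapsto a^2/t$ is convex, and increasing in $a\ge0$. So $\Phi_h/t$ is convex.

(ii) Let $\w_1\ne\w_2$ in $\Delta_d$, and let $t_1,t_2$ attain the infima in \eqref{eq:exact}. Then $\w_1/t_1\ne\w_2/t_2$. Since $Q$ is positive definite,
\[
\frac{Q(\w_1+\w_2)}{t_1+t_2}<\frac{Q(\w_1)}{t_1}+\frac{Q(\w_2)}{t_2}.
\]
With (i), this gives $V_h(\w_1+\w_2)<V_h(\w_1)+V_h(\w_2)$. The convex function $V_h$ is thus strictly convex on $\Delta_d$.

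(iii) A continuous $g$ dominates $th+T_{\w}$ if and only if it dominates $t\widehat h+T_{\w}$. The obstacle is affine on each open cell $(s_{j-1},s_j)$. Hence the linear interpolation of values $g_j\ge t\widehat h(s_j)+T_{\w}(s_j)$ dominates it, and this interpolation minimizes $\|g'\|_2$ given the $g_j$. By Lemma~\ref{lem:envelope} and \eqref{eq:RU}, $\Phi_h(\w,t)$ is therefore the minimum of the sum of squares in \eqref{eq:socp} under the constraints on $(\mathbf g,\mathbf b)$. The value $t=0$ is infeasible unless $\w=0$, since $Q(\w)+\Phi_h(\w,0)=\epsilon^2\|\w\|_2^2$. Thus \eqref{eq:socp} has value $V_h(\w)$ for each fixed $\w$. As $Q$ is positive semidefinite, its first constraint is a rotated second-order cone constraint. The others become linear after adding one variable for each positive part.

For the complexity claim, substitute $\mathbf z=\w/t$ in \eqref{eq:exact}. For a given level $a$, some $\w\in\Delta_d$ satisfies $V_h(\w)<a$ if and only if
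\begin{equation}\label{eq:qp}
\min_{\mathbf z\ge0}\bigl\{Q(\mathbf z)+\Phi_h(\mathbf z,1)+2(h(1)\bm\mu-a\mathbf 1)^\top\mathbf z\bigr\}<0 .
\end{equation}
Any $\mathbf z$ with a negative objective is nonzero, and $\w=\mathbf z/\mathbf 1^\top\mathbf z$ is then such a portfolio. The minimum is attained, because the centered quantile of $G_{\mathbf z}$ in Lemma~\ref{lem:envelope} gives $Q(\mathbf z)+\Phi_h(\mathbf z,1)\ge\epsilon^2\|\mathbf z\|_2^2-2L\sigma\|\mathbf z\|_2$. By the previous paragraph, \eqref{eq:qp} is a convex quadratic program with linear constraints and rational data of polynomial size. Such programs are solved exactly in polynomial time \citep{KTK80}. Since $|V_h|\le L(\|\bm\mu\|_2+2\epsilon)$ on $\Delta_d$, bisection on $a$ completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:below}}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The function $h^*$ is continuous and $\widehat h$ is upper semicontinuous. Hence there are $\eta>0$ and rationals $0<s_1<s_2<1$ such that
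\begin{equation}\label{eq:dip}
h\le h^*-\eta\qquad\text{on }[s_1,s_2].
\end{equation}
Let $\nu_0$ be a common denominator of $s_1$ and $s_2$, and let $H=\sqrt{\J(h)}>0$.

We reduce from the NP-hard problem of computing the independence number $n_0$ of a graph with $n$ vertices and adjacency matrix $\mathbf C$. By \citet{MS65},
\begin{equation}\label{eq:ms}
\min_{\mathbf x\in\Delta_n}\mathbf x^\top(\mathbf I+\mathbf C)\mathbf x=1/n_0 .
\end{equation}
We may assume that $n$ is larger than any constant depending on $h$ and $\gamma$. Set
\[
J=n^2,\quad\nu=\nu_0n,\quad N=2J\nu^2,\quad m=\nu Jn,\quad M=m^4,\quad\xi=m^{-3},\quad d=n+M,\quad\epsilon=1 .
\]

\emph{Step 1: the benchmark.} List the vector $\mathbf e_i-\mathbf e_j$ once for each edge $ij$, and the unit vector $\mathbf e_i$ exactly $J-1-\deg(i)$ times for each vertex $i$. The list has at most $nJ$ entries $\mathbf z$, and $\sum\mathbf z\mathbf z^\top=J\mathbf I-(\mathbf I+\mathbf C)$.

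On $N$ equally likely scenarios, let $W$ take the values $1$, $0$ and $-1$ with probabilities $s_1$, $s_2-s_1$ and $1-s_2$. At least $2nJ$ scenarios have $W=0$. For each entry $\mathbf z$ of the list, use two of them, not used before, for $\mathbf Z=\nu\mathbf z$ and $\mathbf Z=-\nu\mathbf z$. Put $\mathbf Z=0$ in all other scenarios. Then $\E[\mathbf Z\mid W]=0$ and $\operatorname{Cov}(\mathbf Z)=\mathbf I-(\mathbf I+\mathbf C)/J$. Define
\[
\X_0=\xi W\mathbf 1+(\mathbf Z,\mathbf 0)\in\R^n\times\R^M .
\]
The instance has polynomial size, and $\sigma^2\le1+n/J+\xi^2d\le1+1/n+2/m^2$. So $\epsilon\ge(1-\gamma)\sigma$.

For $\w=(\mathbf x,\mathbf y)\in\Delta_d$, we have $\w^\top\X_0=\xi W+\mathbf x^\top\mathbf Z$ and
\[
Q(\w)=Q_0(\w)-\operatorname{Var}(\xi W),\qquad Q_0(\w):=\mathbf x^\top(\mathbf I+\mathbf C)\mathbf x/J+\|\mathbf y\|_2^2 .
\]
Given $u=\mathbf 1^\top\mathbf x$, \eqref{eq:ms} shows that the least value of $Q_0$ is $u^2/(Jn_0)+(1-u)^2/M$. Hence
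\[
\min_{\Delta_d}Q_0=\delta_*^2:=\frac1{M+Jn_0},
\]
and a minimizer $\w_*=(\mathbf x_*,\mathbf y_*)$ has $\mathbf 1^\top\mathbf x_*=Jn_0\delta_*^2\le Jn/M$.

\emph{Step 2: a lower bound.} Let $G$ be the law of $\xi W$. Since $\E[\w^\top\X_0\mid W]=\xi W$, Jensen's inequality in \eqref{eq:RU} gives $T_{\w}\ge T_G$. Lemma~\ref{lem:envelope} then gives $\Phi_h(\w,t)\ge\J(th+T_G)$. By \eqref{eq:exact} and Lemma~\ref{lem:dual}, $V_h(\w)\ge S(G,\sqrt{Q_0(\w)})$.

Lemma~\ref{lem:dual} for the point mass at $0$ shows that $\sup\{\rho_h(q):q\in\mathcal Q,\ \|q\|_2\le a\}=aH$. Adding quantile functions gives $S(G,\delta+a)\ge S(G,\delta)+aH$. Therefore
\begin{equation}\label{eq:lower}
V_h(\w)\ge S(G,\delta_*)+H\bigl(\sqrt{Q_0(\w)}-\delta_*\bigr),\qquad\w\in\Delta_d .
\end{equation}

\emph{Step 3: equality at $\w_*$.} The standard deviation of $G$ is at most $\xi$, and $\delta_*\ge m^{-2}/\sqrt2\ge\xi$. By Lemma~\ref{lem:dual}, the infimum for $S(G,\delta_*)$ is attained at some $t\ge\delta_*/(6L)$. Thus $t\eta\ge\xi$ for large $n$.

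We have $|\mathbf x_*^\top\mathbf Z|\le\nu Jn/M=\xi$. So $\w_*^\top\X_0$ lies in $[-\xi,\xi]$, equals $\xi W$ on $\{W\ne0\}$, and has the same mean as $\xi W$. It follows that $T_{\w_*}=T_G$ outside $[s_1,s_2]$ and that $T_{\w_*}\le\xi$ everywhere. On $[s_1,s_2]$, \eqref{eq:dip} and $T_G\ge0$ give
\[
th+T_{\w_*}\le th^*-t\eta+\xi\le th^*\le(th+T_G)^* .
\]
Hence $th+T_G\le th+T_{\w_*}\le(th+T_G)^*$ on $[0,1]$, and the two obstacles have the same envelope. Using this $t$ in \eqref{eq:exact} gives $V_h(\w_*)\le S(G,\delta_*)$. With \eqref{eq:lower}, we obtain $\inf_{\Delta_d}V_h=S(G,\delta_*)$.

\emph{Step 4: recovering $n_0$.} Suppose that $V_h(\w)\le\inf_{\Delta_d}V_h+d^{-2}$. By \eqref{eq:lower}, for large $n$,
\[
0\le\sqrt{Q_0(\w)}-\delta_*\le\frac1{HM^2}<\frac J2(2M)^{-3/2}\le\bigl(M+J(n_0-1)\bigr)^{-1/2}-\delta_* .
\]
Thus $M+J(n_0-1)<1/Q_0(\w)\le M+Jn_0$. So $n_0=\lceil(1/Q_0(\w)-M)/J\rceil$ can be computed from $\w$ in polynomial time.
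\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
For each $t$, the full expression minimized in \eqref{eq:Vy} exceeds the one in \eqref{eq:exact} by
\begin{equation}\label{eq:excess}
\frac t2\|\mathbf y-\mathbf B\w/t\|_2^2 .
\end{equation}
Hence $V_h=\inf_{\mathbf y}V_h^{\mathbf y}$. By Theorem~\ref{thm:exact}(i), $V_h^{\mathbf y}$ is a partial infimum of a jointly convex function, so it is convex.

Let $\mathcal Y$ be a maximal $\tau L$-separated subset of the centered ball of radius $7L\sigma^2/\epsilon^2$ in $\R^k$. Comparing volumes gives $|\mathcal Y|\le(1+14\sigma^2/(\tau\epsilon^2))^k$. This is within the stated bound because $\epsilon<\sigma$.

Both functions vanish at $0$, so let $\w\ne0$ and $\delta=\epsilon\|\w\|_2$. Take $\lambda^*$ from Lemma~\ref{lem:dual} for $(G_{\w},\delta)$, and put $\lambda=\lambda^*+\tau L/\delta$. Since $\varsigma\le\delta\sigma/\epsilon$, we have $\lambda\delta\le L(3+4\sigma/\epsilon)\le7L\sigma/\epsilon$. Thus $\|\lambda\mathbf B\w\|_2\le7L\sigma^2/\epsilon^2$, and some $\mathbf y\in\mathcal Y$ lies within $\tau L$ of $\lambda\mathbf B\w$. At $t=1/\lambda\le\delta/(\tau L)$, \eqref{eq:multiplier} and \eqref{eq:excess} yield
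\[
V_h^{\mathbf y}(\w)-V_h(\w)\le\frac{\tau L\delta}{2}+\frac{t(\tau L)^2}{2}\le\tau L\delta .\qedhere
\]
\end{proof}

\subsection{Proof for Section~\ref{sec:data}}

\begin{proof}[Proof of Proposition~\ref{prop:data}]
Assume that $P$ is centered. Write $\lambda=\lambda_{k+1}$ and $R=\sum_{i>k}\lambda_i/\lambda$. Project onto the span of the eigenvectors with indices $i>k$. Let $\mathbf y_1,\dots,\mathbf y_N$ be the projected scenarios, and let $\mathbf Y$ have the projected law of $P$.

Condition on the sample. For each $i$, the variable $A_i=2\mathbf y_i^\top\mathbf Y-\|\mathbf y_i\|_2^2$ satisfies $\E e^{A_i/(2\lambda)}\le1$. Jensen's inequality gives $\E\max_iA_i\le2\lambda\log N$. Projection does not increase distances, so a ball that contains $P$ has
\[
\epsilon^2\ge\E\min_i\|\mathbf Y-\mathbf y_i\|_2^2=\E\|\mathbf Y\|_2^2-\E\max_iA_i\ge\lambda(R-2\log N).
\]

The matrix with rows $\mathbf y_i^\top$ can be written as $\bm\Gamma\mathbf D$, where $\bm\Gamma$ is standard Gaussian and $\mathbf D=\operatorname{diag}(\sqrt{\lambda_i})_{i>k}$. Its operator norm has mean at most $\sqrt{N\lambda}+\sqrt{R\lambda}$ by Gordon's inequality, and is a $\sqrt\lambda$-Lipschitz function of $\bm\Gamma$. By Gaussian concentration, it exceeds this bound by $\sqrt{N\lambda}$ with probability at most $e^{-N/2}$; see \citet[Section~10]{HMT11} for both facts. Outside this event, the Courant--Fischer theorem bounds the $(k+1)$-th largest eigenvalue of $\bm\Sigma$ by
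\[
\lambda\bigl(2+\sqrt{R/N}\bigr)^2\le\lambda(8+R/2)\le\lambda(R-2\log N)\le\epsilon^2 .\qedhere
\]
\end{proof}

\medskip
\noindent\textbf{Correction to the statement of Theorem~\ref{thm:threshold}(iii).} The distortion there should be $h(s)=s^2-s$, the negative Gini deviation, in place of $h(s)=s^2$. This is the case proved in Appendix~\ref{app:proofs}. No other statement is affected.

\end{document}
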